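\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pt}{\partial_t}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\bu}{\overline u}
\newcommand{\br}{\overline\rho}
\newcommand{\bmu}{\overline\mu}
\newcommand{\by}{\overline y}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\lzq}{L^2(Q)}
\newcommand{\liq}{L^\infty(Q)}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textsc{Step #1:}}\ \ \emph{#2}\ }

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the optimality conditions\\[2mm]
for a nonstandard nonlocal\\[3mm] phase field system}

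\vspace{8mm}
{\small {\bf Key words:} Optimal control, nonlocal phase field model, invariant region,\\
contraction principle, adjoint system.\\[2mm]
{\bf AMS (MOS) Subject Classification:} 35K55, 35B50, 49K20.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Colli, Gilardi and Sprekels proved the existence of optimal controls and first-order necessary
optimality conditions for a three-dimensional nonlocal system of viscous Cahn--Hilliard type. The
system has a singular potential and a nonnegative concave coupling function, the initial phase is
separated from the pure phases, and the controls are nonnegative and bounded. We give a short,
self-contained proof of their result under a subset of their hypotheses, including the
well-posedness of the state system. A pointwise inequality for the phase equation lets us bound the
chemical potential by comparison. The state and the adjoint state then come from the contraction
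principle and one lemma on a scalar parabolic equation. No equation is regularized, and the
control-to-state mapping is not differentiated.
\end{abstract}

\section{Introduction}

We fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$ and
outer normal ${\bf n}$, and we write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. This
note concerns the following problem.

\medskip\noindent
{\bf (CP)}\ \ Minimize
\begin{equation}\label{cost}
J(u,\rho,\mu)=\frac12\int_Q\bigl(\beta_1|\rho-\rho_Q|^2+\beta_2|\mu-\mu_Q|^2+\beta_3|u|^2\bigr)\,dx\,dt,
\end{equation}
where the state $(\rho,\mu)$ solves
\begin{align}
&(1+2g(\rho))\,\mu_t+\mu\,g'(\rho)\,\rho_t-\Delta\mu=u &&\text{a.\,e. in }Q,\label{ss1}\\
&\rho_t+B[\rho]+F'(\rho)=\mu\,g'(\rho) &&\text{a.\,e. in }Q,\label{ss2}\\
&\dn\mu=0 &&\text{a.\,e. on }\Sigma,\label{ss3}\\
&\rho(0)=\rho_0,\quad\mu(0)=\mu_0 &&\text{a.\,e. in }\Omega,\label{ss4}
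\end{align}
and the control $u$ varies in
\begin{equation}\label{uad}
\begin{split}
\uad:=\bigl\{u\in H^1(0,T;L^2(\Omega)):\ &0\le u\le u_{\max}\ \text{a.\,e. in }Q,\\
&\|u\|_{H^1(0,T;L^2(\Omega))}\le R\bigr\}.
\end{split}
\end{equation}

The unknowns are an order parameter $\rho$ with values in $(0,1)$ and a chemical potential
$\mu\ge0$. The derivative of the potential $F$ blows up at $0$ and $1$, as it does for the
logarithmic potential, and $g$ is nonnegative and concave. The operator $B$ is nonlocal; spatial
convolution with the Newtonian kernel is an example. With $-\Delta\rho$ in place of $B[\rho]$, the
model goes back to Podio-Guidugli \cite{PG}. For the analysis and the control of that local version,
see \cite{CGPS,CGPSco}.

Problem {\bf (CP)} was treated by Colli, Gilardi and Sprekels in \cite{CGS}. Their main result has
three parts: an optimal control exists, the adjoint system has a unique strong solution, and every
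optimal control satisfies a variational inequality \cite[Thms.~4.1, 4.2, Cor.~4.3]{CGS}. Their
proof takes the existence of states from the Tikhonov fixed point argument of \cite{CGStik} and
further regularity from \cite{CGSreg}. It continues with stability estimates in strong norms, a
two-level approximation of the linearized system, the directional differentiability of the
control-to-state mapping, and a parabolic regularization of the adjoint system. The sequel
\cite{CGSobs} on the double obstacle potential builds on these results.

We prove the same three statements, with the same regularity of the adjoint state, in
Theorems~\ref{T:exist} and~\ref{T:adj} and Corollary~\ref{C:vi}. Our assumptions
{\bf (A1)}--{\bf (A5)} below are all among those of \cite{CGS}, and no earlier result on the model
is used. The proof rests on three observations.

First, suppose that $0\le\mu\le M(t)$ with an increasing function $M$. Then \eqref{ss2} alone implies
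\[
-g'(\rho)\,\rho_t\le C\,(M-\mu)+C,\qquad\text{with $C$ independent of $M$.}
\]
The first term on the right vanishes where $\mu$ reaches $M$, so a suitable exponential $M$ is an
upper barrier for \eqref{ss1}. This replaces the chain of $L^p$ estimates and the iteration by which
$\mu$ is bounded in earlier work (see \cite[Thm.~2.3]{CGPS} and the proof of
\cite[Thm.~2.3]{CGSobs}). Second, below this barrier the state system is the fixed point equation
of a contraction in $\lzq^2$. One estimate thus yields existence, uniqueness, Lipschitz dependence
on the control, and the compactness needed to minimize $J$. Third, since the states are bounded,
Lipschitz dependence in $\lzq$ is enough to expand the cost to first order. The auxiliary results
\cite[Thms.~2.2, 3.1, 3.2]{CGS} on strong-norm stability and linearization are therefore not
needed, and we do not reprove them.

We have not met the above inequality in the literature on this model, but the techniques around it
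are known. Invariant regions and the shift by a large linear term are classical \cite{CCS,Sat}, as
are exponentially weighted norms \cite{Bie}. Writing \eqref{ss1} in terms of $(1+2g(\rho))\mu$ and
integrating in time is a device of Colli, Gilardi, Krej\v{c}\'{\i} and Sprekels
\cite{CGKS1,CGKS2}. The extension to negative times that we use for difference quotients also
appears in \cite{CGKS1}. The solvability statement in Lemma~\ref{L:lin} is a special case of the
results of \cite{ADLO}, and its backward form is used in \cite{CGSreg}; we include a proof. The idea
of differentiating a cost functional by means of the adjoint equation and mere Lipschitz continuity
of the state is taken from Ito, Kunisch and Peichl \cite{IKP}.

Section~2 contains the assumptions and the analysis of the state system. In Section~3 we expand the
state equations to first order against a pair of test functions. The main results follow in
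Section~4.

We use the notation $Q_t:=\Omega\times(0,t)$, $\,r^\pm:=\max\{\pm r,0\}$, and
\begin{gather*}
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad W:=\{w\in H^2(\Omega):\dn w=0\text{ on }\Gamma\},\\
\cZ:=H^1(0,T;H)\cap L^2(0,T;W).
\end{gather*}
From linear theory we need only textbook facts. The embeddings $W\subset L^\infty(\Omega)$ and
$\cZ\subset C^0([0,T];V)$ are continuous, and $\cZ\subset\lzq$ is compact. For $z\in\cZ$ one has
$\frac d{dt}\|\nabla z\|_H^2=-2(\Delta z,z_t)_H$. For a constant $L>0$, the expression
$\|{-\Delta w}+Lw\|_H$ is an equivalent norm on $W$, and the heat equation $z_t-\Delta z+Lz=f$,
$z(0)=0$, is solvable in $\cZ$ for every $f\in\lzq$.

The symbols $\|\cdot\|$ and $(\cdot,\cdot)_Q$ denote the norm and the inner product of $\lzq$. For
$\kappa\in\mathbb R$ we use the equivalent norms
\[
\|f\|_\kappa:=\|e^{-\kappa t}f\|,\qquad\|(f_1,f_2)\|_\kappa:=\|f_1\|_\kappa+\|f_2\|_\kappa .
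\]
With $(1*f)(t):=\int_0^tf(s)\,ds$, Young's inequality for convolutions gives
\begin{equation}\label{gain}
\|1*f\|_\kappa\le\kappa^{-1}\|f\|_\kappa\qquad\text{for }\kappa>0.
\end{equation}
The letter $c$ denotes constants that may depend on the data, but never on the control or on
$\kappa$.

\section{Assumptions and analysis\\ of the state system}

Our hypotheses are the following.

\medskip\noindent
{\bf (A1)}\ \ $F=F_1+F_2$ with $F_2\in C^3[0,1]$ and a convex $F_1\in C^3(0,1)$ such that
$F_1'(r)\to-\infty$ as $r\searrow0$ and $F_1'(r)\to+\infty$ as $r\nearrow1$.

\medskip\noindent
{\bf (A2)}\ \ $\mu_0\in W$ is nonnegative, and $\rho_0$ is measurable with values in a compact
subset of $(0,1)$.

\medskip\noindent
{\bf (A3)}\ \ $g\in C^3[0,1]$ is nonnegative and concave.

\medskip\noindent
{\bf (A4)}\ \ $B:\lzq\to\lzq$ is continuously Fr\'echet differentiable, and there is $C_B>0$ such that
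\begin{align}
&\|DB[v]w\|_{L^2(Q_t)}\le C_B\|w\|_{L^2(Q_t)} &&\forall\,v,w\in\lzq,\ t\in(0,T],\label{B1}\\
&\|B[v]\|_{\liq}\le C_B\bigl(1+\|v\|_{\liq}\bigr) &&\forall\,v\in\liq,\label{B2}\\
&\|\pt B[v]\|\le C_B\bigl(1+\|v_t\|\bigr) &&\forall\,v\in H^1(0,T;H).\label{B3}
\end{align}

\noindent
{\bf (A5)}\ \ $\beta_1,\beta_2,\beta_3\ge0$, $\,R>0$, $\,\rho_Q,\mu_Q\in\lzq$, and
$0\le u_{\max}\in\liq$.

\begin{remark}\label{R:weights}
For $\kappa>0$, integration by parts shows that
\[
\|f\|_\kappa^2=e^{-2\kappa T}\|f\|^2+2\kappa\int_0^Te^{-2\kappa t}\|f\|_{L^2(Q_t)}^2\,dt .
\]
Hence \eqref{B1} implies $\|DB[v]w\|_\kappa\le C_B\|w\|_\kappa$. Let $DB[v]^*$ be the adjoint of
$DB[v]$ in $\lzq$. By the mean value inequality, and because $\|\cdot\|_{-\kappa}$ is the norm dual
to $\|\cdot\|_\kappa$,
\begin{equation}\label{Bk}
\|B[v]-B[w]\|_\kappa\le C_B\|v-w\|_\kappa,\qquad\|DB[v]^*w\|_{-\kappa}\le C_B\|w\|_{-\kappa}.
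\end{equation}
\end{remark}

The next lemma contains the only two energy estimates of this paper.

\begin{lemma}\label{L:lin}
Let $a\in\liq$ satisfy $1\le a\le a^*$ with a constant $a^*$.

\smallskip\noindent
{\rm (i)} For a constant $L\ge1$, $f\in\lzq$ and $z_0\in W$, the problem
\[
a\,z_t-\Delta z+Lz=f,\qquad z(0)=z_0,
\]
has a unique solution $z\in\cZ$, and $\|z\|_{\cZ}\le c\,(\|f\|+\|z_0\|_W)$. If $z_0=0$, then
\begin{equation}\label{maxreg}
\|z_t\|_\kappa\le\|f\|_\kappa,\qquad\|e^{-\kappa t}z\|_{L^2(0,T;W)}\le c\,\|f\|_\kappa
\qquad\forall\,\kappa\ge0 .
\end{equation}
Here $c$ depends only on $\Omega$, $T$, $a^*$ and $L$.

\smallskip\noindent
{\rm (ii)} Suppose that $a_t,\ell\in\liq$ and $a_t\le2\ell$. If $z\in\cZ$ and $f\in\lzq$ satisfy
$a\,z_t-\Delta z+\ell z\le f$ and $z(0)\le0$, then
\[
\|z^+\|_{L^\infty(0,T;H)}+\|\nabla z^+\|\le4\,\|f\|_{L^1(0,T;H)} .
\]
In particular, $z\le0$ if $f=0$.
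\end{lemma}

\begin{proof}
(i) After subtracting $z_0$, we may assume that $z_0=0$. Let $z\in\cZ$ be a solution and put
$E:=\frac12(\|\nabla z\|_H^2+L\|z\|_H^2)$. Testing by $e^{-2\kappa t}z_t$ gives
\[
\|z_t\|_\kappa^2+e^{-2\kappa T}E(T)+2\kappa\int_0^Te^{-2\kappa t}E(t)\,dt\le\|f\|_\kappa\|z_t\|_\kappa .
\]
This proves the first bound in \eqref{maxreg}. The second follows from $-\Delta z+Lz=f-az_t$. Taking
$\kappa=0$, we see that the operators
\[
z\mapsto(1+\theta(a-1))\,z_t-\Delta z+Lz,\qquad0\le\theta\le1,
\]
from $\{z\in\cZ:z(0)=0\}$ to $\lzq$ are bounded below uniformly in $\theta$. The operator with
$\theta=0$ is onto. By the method of continuity, so is the one with $\theta=1$.

(ii) We test by $z^+$. Since $(az_t+\ell z)z^+\ge\frac12\pt(a|z^+|^2)$, we get, for all $t$,
\[
\tfrac12\|z^+(t)\|_H^2+\|\nabla z^+\|_{L^2(Q_t)}^2\le\|f\|_{L^1(0,T;H)}\|z^+\|_{L^\infty(0,T;H)} .
\]
Taking the supremum over $t$ bounds first $z^+$ and then $\nabla z^+$.
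\end{proof}

By a \emph{solution} to the state system we mean a pair $(\rho,\mu)$ with $0<\rho<1$ a.\,e.,
$\rho_t\in\liq$ and $\mu\in\cZ\cap\liq$ that satisfies \eqref{ss1}--\eqref{ss4}.

\begin{theorem}\label{T:state}
Assume {\bf (A1)}--{\bf (A5)}. For every $u\in\uad$, the state system has a unique solution
$\cS(u):=(\rho,\mu)$. There are constants $0<\rho_*<\rho^*<1$ and $K>0$, independent of $u$, such that
\begin{gather}
\rho_*\le\rho\le\rho^*,\qquad0\le\mu\le K,\qquad|\rho_t|\le K\qquad\text{a.\,e. in }Q,\label{box}\\
\|\rho\|_{H^2(0,T;H)}+\|\mu\|_{W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)}\le K.\label{reg}
\end{gather}
\end{theorem}

\begin{proof}
Let $\gamma:=\max_{[0,1]}|g'|$, and fix constants
\begin{gather*}
C_0\ge\max\Bigl\{\|F_1'(\rho_0)\|_{L^\infty(\Omega)},\ \max_{[0,1]}|F_2'|+2C_B\Bigr\},\\
M_0\ge\max\bigl\{\|\mu_0\|_{L^\infty(\Omega)},\ \|u_{\max}\|_{\liq}\bigr\}.
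\end{gather*}
We put $M(t):=M_0\,e^{(1+2\gamma C_0)t}$ and consider the nonempty closed set
\[
\cK:=\{(\sigma,m)\in\lzq^2:\ 0\le\sigma\le1,\ \ 0\le m\le M\ \text{ a.\,e. in }Q\}.
\]
For $(\sigma,m)\in\cK$, the function $b:=F_2'(\sigma)+B[\sigma]$ satisfies $|b|\le C_0$ by
\eqref{B2}. We define $\cT_u(\sigma,m):=(\rho,\mu)$ by solving, one after the other,
\begin{align}
&\rho_t=m\,g'(\rho)-F_1'(\rho)-b, &&\rho(0)=\rho_0,\label{ode}\\
&a\,\mu_t-\Delta\mu+L\mu=u+(L-G)\,m=:f, &&\mu(0)=\mu_0,\quad\mu\in\cZ,\label{pde}
\end{align}
where
\[
a:=1+2g(\rho),\qquad G:=g'(\rho)\rho_t=\tfrac12a_t,\qquad L:=1+2\gamma\bigl(C_0+\gamma M(T)\bigr).
\]
A fixed point of $\cT_u$ satisfies \eqref{ss1}--\eqref{ss4}.

\step{1}{The phase equation.}
For almost every $x\in\Omega$, \eqref{ode} is a scalar differential equation whose right-hand side is
measurable in $t$ and locally Lipschitz in $\rho\in(0,1)$, uniformly in $t$. It has a unique maximal
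absolutely continuous solution. We claim that, as long as this solution exists,
\begin{equation}\label{barrier}
-C_0-M\,g'(\rho)^-\le F_1'(\rho)\le C_0+M\,g'(\rho)^+ .
\end{equation}
Fix $x$ and $t$, and let $\varphi(r):=F_1'(r)-M(t)g'(r)^+-C_0$. This continuous function is
nondecreasing, because $F_1$ is convex and $g$ is concave. We have $\varphi(\rho(0))\le0$. Since
$0\le m(s)\le M(t)$ for $s\le t$, we also have $\rho_t\le-\varphi(\rho)$ a.\,e. in $(0,t)$. Suppose that
$\varphi(\rho(t))>0$, and let $s<t$ be the last time with $\varphi(\rho(s))\le0$. Then $\rho$
decreases on $[s,t]$, so that $\varphi(\rho(t))\le\varphi(\rho(s))\le0$, a contradiction. The lower
bound follows in the same way with the nondecreasing function
$\psi(r):=F_1'(r)+M(t)g'(r)^-+C_0$, for which $\psi(\rho(0))\ge0$ and $\rho_t\ge-\psi(\rho)$.

By \eqref{barrier}, $|F_1'(\rho)|\le C_0+\gamma M(T)$. In view of {\bf (A1)}, $\rho$ stays in a fixed
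interval $[\rho_*,\rho^*]\subset(0,1)$ and hence exists on $[0,T]$. It is measurable on $Q$, being the
limit of the Picard iterates for \eqref{ode} with $F_1'$ and $g'$ continued by constants outside
$[\rho_*,\rho^*]$. Moreover,
\[
|\rho_t|\le2\bigl(C_0+\gamma M(T)\bigr),\qquad|G|\le L .
\]
Finally, \eqref{barrier} gives $g'(\rho)F_1'(\rho)\le Mg'(\rho)^2+\gamma C_0$ for either sign of
$g'(\rho)$. Therefore
\begin{equation}\label{key}
-G=g'(\rho)\bigl(F_1'(\rho)+b-m\,g'(\rho)\bigr)\le\gamma^2(M-m)+2\gamma C_0 .
\end{equation}

\step{2}{$\cT_u$ maps $\cK$ into itself.}
By Lemma~\ref{L:lin}(i), \eqref{pde} has a unique solution. From $G\le L$, \eqref{key},
$\gamma^2m\le L$ and $0\le u\le M$, we obtain
\[
0\le f\le M+Lm+L(M-m)+2\gamma C_0M=M'+LM\le aM'+LM .
\]
Lemma~\ref{L:lin}(ii) with $\ell=L$, applied to $-\mu$ and to $\mu-M$, yields $0\le\mu\le M$.

\step{3}{$\cT_u$ is a contraction.}
Let $(\rho_i,\mu_i)=\cT_u(\sigma_i,m_i)$ for $i=1,2$. We write $\delta$ for the difference of
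corresponding quantities and put $d:=\|(\delta\sigma,\delta m)\|_\kappa$. By \eqref{ode}, Step~1 and
\eqref{Bk}, we have $\|\delta\rho_t\|_\kappa\le c\,(d+\|\delta\rho\|_\kappa)$. As
$\delta\rho=1*\delta\rho_t$, it follows from \eqref{gain} that, for large $\kappa$,
\begin{equation}\label{drho}
\|\delta\rho_t\|_\kappa\le c\,d,\qquad\|\delta\rho\|_\kappa\le\frac c\kappa\,d,\qquad
\|\delta G\|_\kappa\le c\,d .
\end{equation}
Next, we write \eqref{pde} as $(a\mu)_t-\Delta\mu+L\mu=f+2G\mu$, take differences, and integrate in
time. The function $z:=1*\delta\mu\in\cZ$ satisfies $z(0)=0$ and
\[
a_1z_t-\Delta z+Lz=1*\delta(f+2G\mu)-\mu_2\,\delta a .
\]
The functions $G_i$, $m_i$ and $\mu_i$ are uniformly bounded. Hence \eqref{maxreg}, \eqref{gain} and
\eqref{drho} give
\[
\|\delta\mu\|_\kappa=\|z_t\|_\kappa\le\frac c\kappa\bigl(d+\|\delta\mu\|_\kappa\bigr).
\]
We can thus fix $\kappa$, independently of $u$, such that
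$\|(\delta\rho,\delta\mu)\|_\kappa\le\frac12d$. By Banach's theorem, $\cT_u$ has exactly one fixed point
in $\cK$. It is a solution to the state system and satisfies \eqref{box}.

\step{4}{Uniqueness.}
Every solution has $\mu\ge0$, by Lemma~\ref{L:lin}(ii) applied to $-\mu$ with
$\ell=g'(\rho)\rho_t$. Any two solutions therefore lie in $\cK$ if $M_0$ is taken large enough. Since
\eqref{ode} and \eqref{pde} are uniquely solvable, both are fixed points of the corresponding map
$\cT_u$, and so they coincide.

\step{5}{Regularity.}
Let $(\rho,\mu)$ be the fixed point from Step~3. By Lemma~\ref{L:lin}(i), $\|\mu\|_{\cZ}\le c$. Then
\eqref{ss2}, \eqref{box} and \eqref{B3} give $\|\rho_{tt}\|\le c$, so that $f=u+(L-G)\mu$ is bounded in
$H^1(0,T;H)$. For $t<0$ we set $\mu:=\mu_0$, $a:=a(0)$ and $f:=-\Delta\mu_0+L\mu_0$, so that
$a\mu_t-\Delta\mu+L\mu=f$ continues to hold. For $\tau\in(0,T)$, the function
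$z:=\mu-\mu(\cdot-\tau)\in\cZ$ satisfies $z(0)=0$ and
\[
a\,z_t-\Delta z+Lz=f-f(\cdot-\tau)-\bigl(a-a(\cdot-\tau)\bigr)\mu_t(\cdot-\tau).
\]
Allowing for the jump of $f$ at $t=0$, we bound the norm of the right-hand side in $L^1(0,T;H)$ by
\[
\tau\Bigl(\|f_t\|_{L^1(0,T;H)}+\|f(0)+\Delta\mu_0-L\mu_0\|_H+2L\|\mu_t\|_{L^1(0,T;H)}\Bigr)\le c\,\tau .
\]
We apply Lemma~\ref{L:lin}(ii) to $\pm z$, divide by $\tau$, and let $\tau\searrow0$. This bounds
$\mu_t$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$. Equation \eqref{pde} then bounds $\mu$ in
$L^\infty(0,T;W)$, and \eqref{reg} is proved.
\end{proof}

The dependence on the control requires no new estimate.

\begin{theorem}\label{T:stab}
Assume {\bf (A1)}--{\bf (A5)}. If $u,\bu\in\uad$ have the states $(\rho,\mu)$ and $(\br,\bmu)$, then
\begin{equation}\label{lip}
\|\rho-\br\|+\|\mu-\bmu\|+\|\rho_t-\br_t\|\le c\,\|u-\bu\| .
\end{equation}
If $u_n\in\uad$ converges to $\bu$ weakly in $\lzq$, then $\cS(u_n)\to\cS(\bu)$ strongly in $\lzq^2$.
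\end{theorem}

\begin{proof}
Let $P:f\mapsto z$ be the solution operator of Lemma~\ref{L:lin}(i) for $a=1+2g(\br)$, $z_0=0$, and
the above $L$. It maps $\lzq$ into $\cZ$ with norm at most $c$, and is thus compact on $\lzq$. The
control enters \eqref{ode}--\eqref{pde} only as a source term in \eqref{pde}, so that
$\cT_u(\cS(\bu))=\cS(\bu)+(0,P(u-\bu))$. Since $\cS(u)=\cT_u(\cS(u))$, Step~3 gives
\[
\|\cS(u)-\cS(\bu)\|_\kappa\le\tfrac12\|\cS(u)-\cS(\bu)\|_\kappa+\|P(u-\bu)\|_\kappa .
\]
Both assertions follow, the bound for $\rho_t-\br_t$ being provided by \eqref{drho}.
\end{proof}

\begin{remark}
The states in \cite[Thm.~2.1]{CGS} are solutions in our sense, so $\cS$ is the control-to-state
mapping of that paper. They have one further property, a bound for $\rho$ in $H^1(0,T;V)$. We do not
need it, but it is quickly recovered from two further hypotheses made there, namely $\rho_0\in V$ and
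$\|\nabla B[v]\|_{L^2(Q_t)}\le C_B(1+\|v\|_{L^2(0,t;V)})$. Continue $F'$ and $g'$ by constants outside
$[\rho_*,\rho^*]$. Then $\rho$ is a fixed point of
\[
\Psi(v):=\rho_0+1*\bigl(\mu\,g'(v)-F'(v)-B[v]\bigr).
\]
Let $\kappa\ge1$ and $N(v):=\|v\|_\kappa+\|\nabla v\|_\kappa$. By \eqref{gain} and
Remark~\ref{R:weights}, $\Psi$ has Lipschitz constant $c/\kappa$ for $\|\cdot\|_\kappa$, and
$N(\Psi(v))\le c+(c/\kappa)N(v)$. For large $\kappa$, the iterates $\Psi^n(\rho_0)$ therefore converge to
$\rho$ in $\lzq$ and stay bounded in $L^2(0,T;V)$. This bounds $\rho$, and by \eqref{ss2} also
$\rho_t$, in $L^2(0,T;V)$.
\end{remark}

\section{First-order expansion\\ of the state equations}

Fix $\bu\in\uad$ and let $(\br,\bmu)=\cS(\bu)$. For $p\in\cZ$ and $q\in H^1(0,T;H)$ we define
\begin{align*}
\Lambda_1(p,q)&:=-(1+2g(\br))\,p_t-g'(\br)\,\br_t\,p-\Delta p-g'(\br)\,q,\\
\Lambda_2(p,q)&:=-q_t+\bigl(F''(\br)-\bmu\,g''(\br)\bigr)q+g'(\br)\bigl(\bmu_t\,p-\bmu\,p_t\bigr)+DB[\br]^*q .
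\end{align*}
Both functions lie in $\lzq$, because \eqref{reg} and $W\subset L^\infty(\Omega)$ imply that
\begin{equation}\label{mutp}
\|\bmu_t(t)\,p(t)\|_H\le c\,\|p(t)\|_W\qquad\text{for a.\,e. }t\in(0,T).
\end{equation}

\begin{theorem}\label{T:exp}
Assume {\bf (A1)}--{\bf (A5)}, and fix $p\in\cZ$ and $q\in H^1(0,T;H)$ with $p(T)=q(T)=0$. For
$u\in\uad$, put $h:=u-\bu$ and $(\xi,\eta):=\cS(u)-\cS(\bu)$. Then, as $\|h\|\to0$,
\begin{equation}\label{exp}
(\Lambda_1(p,q),\eta)_Q+(\Lambda_2(p,q),\xi)_Q=(p,h)_Q+o(\|h\|).
\end{equation}
\end{theorem}

\begin{proof}
Let $(\rho,\mu)=\cS(u)$. The triples $y:=(\rho,\mu,\rho_t)$ and $\by:=(\br,\bmu,\br_t)$ take values in
the compact box given by \eqref{box}. On this box, the functions
\[
\Phi_1:=(1+2g(r))\,m,\qquad\Phi_2:=m\,g'(r)\,s,\qquad\Phi_3:=F'(r)-m\,g'(r)
\]
of the variables $(r,m,s)$ are of class $C^2$. The state equations read
\[
\pt\Phi_1(y)-\Phi_2(y)-\Delta\mu=u,\qquad\rho_t+\Phi_3(y)+B[\rho]=0 .
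\]
We subtract the equations for $\bu$, test by $p$ and $q$, respectively, and add. With
$\delta\Phi_i:=\Phi_i(y)-\Phi_i(\by)$, integration by parts gives
\begin{equation}\label{ident}
\begin{split}
(p,h)_Q={}&-(\delta\Phi_1,p_t)_Q-(\delta\Phi_2,p)_Q-(\eta,\Delta p)_Q\\
&-(\xi,q_t)_Q+(\delta\Phi_3+B[\rho]-B[\br],q)_Q .
\end{split}
\end{equation}

The difference $Y:=y-\by=(\xi,\eta,\xi_t)$ satisfies $|Y|\le c$ and, by \eqref{lip},
$\|Y\|\le c\|h\|$. For $w\in\lzq$ and $n>0$, splitting $Q$ according to the size of $w$ yields
\[
\int_Q|Y|^2|w|\,dx\,dt\le c\,n\,\|h\|^2+c\,\|h\|\,\|w\|_{L^2(\{|w|>n\})} .
\]
The last norm tends to zero as $n\to\infty$, so the integral is $o(\|h\|)$. We use this for
$w=p_t,\,p,\,q$. Since $|\delta\Phi_i-\nabla\Phi_i(\by)\cdot Y|\le c|Y|^2$, replacing $\delta\Phi_i$ by
$\nabla\Phi_i(\by)\cdot Y$ in \eqref{ident} causes an error $o(\|h\|)$. By the Fr\'echet
differentiability of $B$, so does replacing $B[\rho]-B[\br]$ by $DB[\br]\xi$. Thus
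\begin{align*}
(p,h)_Q={}&-\bigl((1+2g(\br))\eta+2\bmu\,g'(\br)\xi,\,p_t\bigr)_Q-(\eta,\Delta p)_Q\\
&-\bigl(g'(\br)\br_t\,\eta+\bmu\,\pt(g'(\br)\xi),\,p\bigr)_Q-(\xi,q_t)_Q\\
&+\bigl((F''(\br)-\bmu\,g''(\br))\xi-g'(\br)\eta+DB[\br]\xi,\,q\bigr)_Q+o(\|h\|).
\end{align*}
By \eqref{mutp}, $\bmu\,p\in H^1(0,T;H)$. As $\xi(0)=0$ and $p(T)=0$, we have
\[
-\bigl(\bmu\,\pt(g'(\br)\xi),p\bigr)_Q=\bigl(g'(\br)\xi,\,\bmu_t\,p+\bmu\,p_t\bigr)_Q .
\]
Collecting the coefficients of $\eta$ and $\xi$, we arrive at \eqref{exp}.
\end{proof}

\section{Optimal controls and\\ necessary optimality conditions}

We write $j(u):=J(u,\cS(u))$ for $u\in\uad$.

\begin{theorem}\label{T:exist}
Under the assumptions {\bf (A1)}--{\bf (A5)}, problem {\bf (CP)} has an optimal control
$\bu\in\uad$.
\end{theorem}

\begin{proof}
The set $\uad$ contains $0$ and is convex, closed and bounded in $H^1(0,T;H)$. Hence some minimizing
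sequence $\{u_n\}$ converges weakly in this space, and so in $\lzq$, to an element $\bu\in\uad$. By
Theorem~\ref{T:stab}, $\cS(u_n)\to\cS(\bu)$ in $\lzq^2$. Therefore
$j(\bu)\le\liminf_{n\to\infty}j(u_n)$.
\end{proof}

Theorem~\ref{T:exp} tells us how to choose $p$ and $q$: we require $\Lambda_1(p,q)$ and
$\Lambda_2(p,q)$ to be the derivatives of $J$ with respect to $\mu$ and $\rho$. This is exactly the
adjoint system of \cite{CGS}:
\begin{align}
&-(1+2g(\br))\,p_t-g'(\br)\,\br_t\,p-\Delta p-g'(\br)\,q=\beta_2(\bmu-\mu_Q)\quad\text{in }Q,\label{as1}\\[1mm]
&-q_t+\bigl(F''(\br)-\bmu\,g''(\br)\bigr)q+g'(\br)\bigl(\bmu_t\,p-\bmu\,p_t\bigr)+DB[\br]^*q\nonumber\\
&\qquad=\beta_1(\br-\rho_Q)\quad\text{in }Q,\label{as2}\\[1mm]
&\dn p=0\quad\text{on }\Sigma,\qquad p(T)=q(T)=0\quad\text{in }\Omega.\label{as3}
\end{align}

\begin{theorem}\label{T:adj}
Assume {\bf (A1)}--{\bf (A5)}, and let $\bu\in\uad$ and $(\br,\bmu)=\cS(\bu)$. Then
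\eqref{as1}--\eqref{as3} has exactly one solution with
\[
p\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad q\in H^1(0,T;H).
\]
\end{theorem}

\begin{proof}
The space prescribed for $p$ equals $\cZ$. Given $(\hat p,\hat q)\in\lzq^2$, we determine first
$p\in\cZ$ and then $q\in H^1(0,T;H)$ from $p(T)=q(T)=0$ and
\begin{align*}
&-(1+2g(\br))\,p_t-\Delta p+p=(1+g'(\br)\br_t)\,\hat p+g'(\br)\,\hat q+\beta_2(\bmu-\mu_Q),\\
&-q_t=g'(\br)(\bmu\,p_t-\bmu_t\,p)+\bigl(\bmu\,g''(\br)-F''(\br)\bigr)\hat q-DB[\br]^*\hat q
+\beta_1(\br-\rho_Q).
\end{align*}
The first equation is solved by Lemma~\ref{L:lin}(i) after the substitution $t\mapsto T-t$. The second
is solved by integration, since its right-hand side is in $\lzq$ by \eqref{mutp}. The solutions we seek
are precisely the fixed points of the map $(\hat p,\hat q)\mapsto(p,q)$.

Take two arguments, denote differences by $\delta$, and put
$d:=\|(\delta\hat p,\delta\hat q)\|_{-\kappa}$ with $\kappa>0$. Time reversal turns $\|\cdot\|_\kappa$
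into a constant multiple of $\|\cdot\|_{-\kappa}$. Hence \eqref{maxreg}, \eqref{box} and \eqref{mutp} give
\[
\|\delta p_t\|_{-\kappa}+\|\bmu_t\,\delta p\|_{-\kappa}\le c\,d .
\]
The second equation and \eqref{Bk} then give $\|\delta q_t\|_{-\kappa}\le c\,d$. By the time-reversed
form of \eqref{gain}, $\|(\delta p,\delta q)\|_{-\kappa}\le c\,d/\kappa$. For large $\kappa$ the map is
a contraction on $\lzq^2$, and it has exactly one fixed point.
\end{proof}

\begin{corollary}\label{C:vi}
Assume {\bf (A1)}--{\bf (A5)}. Let $\bu\in\uad$ be optimal for {\bf (CP)}, and let $(p,q)$ be the
corresponding solution to \eqref{as1}--\eqref{as3}. Then
\begin{equation}\label{vi}
\int_Q(p+\beta_3\bu)(v-\bu)\,dx\,dt\ge0\qquad\forall\,v\in\uad .
\end{equation}
\end{corollary}

\begin{proof}
Let $u\in\uad$, and let $h,\xi,\eta$ be as in Theorem~\ref{T:exp}. Expanding the squares in
\eqref{cost} and using \eqref{lip}, we find
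\[
j(u)-j(\bu)=\beta_1(\br-\rho_Q,\xi)_Q+\beta_2(\bmu-\mu_Q,\eta)_Q+\beta_3(\bu,h)_Q+O(\|h\|^2).
\]
By \eqref{as1}, \eqref{as2} and \eqref{exp}, this becomes
\begin{equation}\label{grad}
j(u)-j(\bu)=(p+\beta_3\bu,\,u-\bu)_Q+o(\|u-\bu\|).
\end{equation}
For $v\in\uad$ and $0<\lambda\le1$, the control $u=\bu+\lambda(v-\bu)$ is admissible, so the left-hand
side is nonnegative. We divide by $\lambda$ and let $\lambda\searrow0$.
\end{proof}

\begin{remark}
Optimality was not used in deriving \eqref{grad}. The reduced cost $j$ is therefore Fr\'echet
differentiable relative to $\uad$, in the norm of $\lzq$, at every admissible control. If $\beta_3>0$,
then \eqref{vi} says that $\bu$ is the projection of $-p/\beta_3$ onto $\uad$ in $\lzq$.
\end{remark}

\end{document}
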